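# What can one path tell us about price and volatility?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Itô semimartingale is sampled with vanishing mesh on a fixed time interval. Its jumps have activity below 2. Its volatility is, locally, bounded away from zero and Hölder continuous in conditional mean square, so it may jump and may be rough. In this setting we give necessary and sufficient conditions for a Borel functional of the price and volatility paths to have a consistent estimator, and for it to have shrinking confidence intervals. We also characterize the properties of the paths that can be tested against their negation at every level. Whatever is possible in one of these three senses remains possible under microstructure noise and endogenous sampling, provided the price path can be reconstructed at some known rate.

For jump sizes the conditions are explicit. One can decide whether *some* price jump is a volatility jump. When infinitely many jumps are allowed, no test of whether *all* of them are has worst-case asymptotic power above its size. The part of the price jump variation that comes with volatility jumps can be estimated consistently, but at no rate. The positive results are existence theorems and do not give optimal rates.

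## 1. Introduction.

The way a position should be hedged depends on what volatility does when the price jumps. Jacod and Todorov [14] showed that one price path, sampled at high frequency, is enough to decide whether the two processes have a common jump. Their tests require a jump activity index $r<2$ and a regularity index $v>0$ for the volatility, and the tuning depends on both. They also point to further problems: restricting the size of the volatility jump, testing whether all price jumps move the volatility, testing whether price jumps of one sign always raise it, and allowing for noise.

Problems of this kind are usually treated one at a time, by finding a statistic and proving a limit theorem for it. When no statistic is found, it is unclear whether the method or the question is at fault. Identifiability does not settle the matter. The volatility path is a function of the price path, so a continuous record would answer every such question. Our purpose is to find out which of them can be answered from discrete records.

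The criterion is the following. Let $\Phi$ be a functional of the price and volatility paths. Let the law of the paths run through a weakly convergent sequence, and take a joint limit $(\omega,y)$ of the path and the value of $\Phi$. It may happen that $y\ne\Phi(\omega)$. For instance, if the volatility jump at a price jump shrinks to zero, the indicator of a common jump is 1 along the sequence and 0 at the limit path. We prove that $\Phi$ has a consistent estimator if and only if, for each $\varepsilon>0$, the model is a countable union of compact families within which $|y-\Phi(\omega)|$ has mean at most $\varepsilon$. It has shrinking confidence intervals if and only if the same is true of the probability that $y\neq\Phi(\omega)$. Tests correspond to indicator functionals.

Under the assumptions of Section 2, this has three general consequences.

- Noise and irregular sampling never destroy the existence of consistent estimators, shrinking intervals or consistent tests, as long as the price path can be reconstructed at a known rate.
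- Shrinking intervals at all levels exist only if there is one deterministic rate of convergence for the whole model.
- If a property can be tested against its negation at every level with power one, then one test has both errors tending to zero. The two choices of null hypothesis are therefore equivalent.

For functionals of the jump sizes the criteria reduce to conditions on paths. In particular, we find all Borel sets $B$ for which one can decide whether some joint jump of price and volatility falls in $B$. The hypothesis tested in [14] is decidable, without knowledge of $r$ or $v$. The two further tests suggested at the end of Section 4.1 of [14] exist for price jumps above a fixed size. They do not exist for all jumps together once infinite activity is allowed. Finally, the question of [14] itself becomes undecidable if $r=2$ is admitted, or if the volatility is only assumed càdlàg.

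Common jumps of price and volatility have since been studied in [4, 11], under noise in [5], and through the leverage effect in [1]. Minimax rates for particular functionals are given in [12, 20], and identifiability is discussed in [2]. The closest general results concern i.i.d. samples. Le Cam and Schwartz [18] characterize consistent estimability. Dembo and Peres [8] characterize consistent testability by $F_\sigma$ separation, under an integrability condition; see [6] for a recent version. Our use of Baire's theorem follows [8]. Semicontinuous functionals without two-sided confidence bounds appear in [9].

In those works the target is a function of the law, and the sample reveals the law. Here the target is random and one path does not reveal its law. We therefore cannot first find the right compact family and then use an estimator designed for it. This difficulty is resolved in Lemma 6.3 by a separation argument. The idea comes from the Kraft–Le Cam theorem on tests [16, 17] and from the approximation of affine functions of the first Baire class, due to Mokobodzki and to Odell and Rosenthal [21].

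Section 2 describes the model. Section 3 deals with estimators and confidence intervals, and Section 4 with tests. Section 5 concludes, and Section 6 contains the proofs.

## 2. Setting and assumptions.

The time interval is $[0,1]$. On a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ the log-price is

$$X_t=\int_0^t b_s\,ds+\int_0^t\sqrt{c_s}\,dW_s+M_t. \tag{2.1}$$

Here $W$ is a Brownian motion and the volatility $c$ is càdlàg and adapted. The process $M$ is a purely discontinuous martingale starting from 0, whose jump measure has compensator $\nu_t(dx)\,dt$. We use the notation of [13]. Let $m\ge2$ be an integer.

**Assumption (S-$m$).** With $r=2-1/m$:

(a) $|b_t|\le m$, $\ 1/m\le c_t\le m$, $\ |\Delta X_t|\le m$ and $\int|x|^r\nu_t(dx)\le m$;

(b) $\mathbb E((c_t-c_s)^2\mid\mathcal F_s)\le m(t-s)^{1/m}$ for $0\le s\le t\le1$.

Let $\mathbb D=D([0,1],\mathbb R^2)$, with the Skorokhod topology and generic element $\omega=(X,c)$. Let $\mathcal P_m$ be the set of laws on $\mathbb D$ of the pairs satisfying (S-$m$). These sets increase with $m$, and they are weakly compact by Lemma 6.1. We put $\mathcal P=\bigcup_m\mathcal P_m$.

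A *block* is a weakly closed subset of some $\mathcal P_m$. A *model* $\mathcal Q$ is a countable union of blocks. The main example is $\mathcal P$ itself. Others are the laws in $\mathcal P$ under which $X$, or $c$, is continuous.

**Remark 2.1.** Assumption (H-$r$) of [14] asks for a locally bounded drift, a nonvanishing càdlàg volatility, and jumps dominated by an $r$-summable envelope. Assumption (K-$v$) asks that $\sqrt c$ be a $C^1$ function of a suitable Itô semimartingale and a $v$-Hölder process. Suppose both hold, with $r<2$ and $X_0=0$. By the localization and the estimates in Sections 8.1 and 8.2 of [14], the pair $(X,c)$ then coincides, outside an event of arbitrarily small probability, with a pair satisfying some (S-$m$).

Convergence in probability survives such an approximation. Hence all our positive results for $\mathcal P$ hold under the assumptions of [14], and more generally when (S-$m$) holds only locally. The negative parts of Theorems 3.5, 3.6, 4.2 and 4.3 are proved with processes that satisfy both sets of assumptions.

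At stage $n$ we observe $X_{i\Delta_n}$ for $0\le i\le1/\Delta_n$, where $\Delta_n\to0$. A *statistic* is any Borel function of these variables.

To cover other observation schemes, let $\mathbb L$ be the space of classes of Borel functions on $[0,1]$, with the metric

$$\rho(x,x')=\int_0^1(|x_t-x'_t|\wedge1)\,dt.$$

Let $\mathcal A$ be the set of Lipschitz functions from $\mathbb L$ to $[0,1]$. Given positive numbers $\eta_n\to0$, a *reconstruction of accuracy $\eta_n$* is a sequence of $\mathbb L$-valued variables $\widehat X^n$, defined on the same space as $X$, such that

$$\rho(\widehat X^n,X)=O_{\mathbb P}(\eta_n). \tag{2.2}$$

Under (S-$m$) we have $\mathbb E\sup_{s\le w\le t}|X_w-X_s|^2\le K(t-s)$. This gives the following examples.

1. The step interpolation of the $X_{i\Delta_n}$ has accuracy $\Delta_n^{1/2}$.
2. So has the step interpolation along arbitrary random times, endogenous or not, whose gaps are at most $\Delta_n$.
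3. Suppose we observe $X_{i\Delta_n}+\epsilon^n_i$, where $\mathbb E(\epsilon^n_{i+1}+\dots+\epsilon^n_{i+k})^2\le Kk$. Averages over about $\Delta_n^{-1/2}$ successive observations have accuracy $\Delta_n^{1/4}$. The noise may be dependent and may depend on $X$.

With $\eta_n=1/\log(1/\Delta_n)$, a single procedure will serve for all of these schemes.

## 3. Estimation of functionals of price and volatility.

Let $\Phi:\mathbb D\to[0,1]$ be Borel. A real-valued functional is brought to this form by the map $\frac12+\frac1\pi\arctan$. This affects none of the statistical properties below.

### 3.1. Two measures of discontinuity.

Denote by $P^\Phi$ the law of $(\omega,\Phi(\omega))$ under $P$. For a block $\mathcal B$, let $\Gamma(\mathcal B)$ be the weak closure of $\{P^\Phi:P\in\mathcal B\}$. It is a compact set of laws $\Pi(d\omega,dy)$ on $\mathbb D\times[0,1]$, whose first marginals belong to $\mathcal B$. The two *defects* of $\Phi$ on $\mathcal B$ are

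$$d_1(\mathcal B)=\sup_{\Pi\in\Gamma(\mathcal B)}\int|y-\Phi(\omega)|\,d\Pi,\qquad d_0(\mathcal B)=\sup_{\Pi\in\Gamma(\mathcal B)}\Pi\big(y\ne\Phi(\omega)\big). \tag{3.1}$$

They increase with $\mathcal B$, they satisfy $d_1\le d_0$, and they do not involve the sampling scheme. For $k=0,1$ we introduce:

**Condition (D-$k$).** For every $\varepsilon>0$, the model $\mathcal Q$ is a countable union of blocks $\mathcal B$ with $d_k(\mathcal B)\le\varepsilon$.

There is an equivalent local form, proved in Section 6.1. For every $\varepsilon>0$, every nonempty block contained in $\mathcal Q$ has a nonempty relatively open subset $O$ with $d_k(\overline O)\le\varepsilon$.

### 3.2. Consistent estimators.

**Theorem 3.1.** *For any model $\mathcal Q$ and any Borel $\Phi$, the following are equivalent.*

(i) *There are statistics $T_n$ converging to $\Phi$ in probability under every $P\in\mathcal Q$.*

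(ii) *Condition (D-1) holds.*

(iii) *For every sequence $\eta_n\to0$ there are $a_n\in\mathcal A$ such that $a_n(\widehat X^n)\to\Phi$ in probability, under every $P\in\mathcal Q$ and for every reconstruction of accuracy $\eta_n$.*

We then call $\Phi$ *estimable*.

**Remark 3.2.** On a single block, the minimax risk $\inf_T\sup_{P\in\mathcal B}\mathbb E_P|T-\Phi|$ is at least $d_1(\mathcal B)/2$ at every stage. Its upper limit as $n\to\infty$ is at most $d_1(\mathcal B)$.

**Remark 3.3.** Suppose that $\Phi$ is lower semicontinuous in law, meaning that $\Pi(y\ge\Phi(\omega))=1$ for all blocks $\mathcal B\subset\mathcal Q$ and all $\Pi\in\Gamma(\mathcal B)$. Then (D-1) holds. In particular, every lower semicontinuous function on $\mathbb D$ is estimable on $\mathcal P$.

### 3.3. Rates and confidence intervals.

A feasible central limit theorem yields confidence intervals whose length tends to zero. The next result says when such intervals can exist.

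**Theorem 3.4.** *For any model $\mathcal Q$ and any Borel $\Phi$, the following are equivalent.*

(i) *For every $\alpha\in(0,1)$ there are statistics $L_n\le R_n$ such that, for all $P\in\mathcal Q$,*

$$R_n-L_n\to0\ \text{ in probability},\qquad\limsup_nP(\Phi\notin[L_n,R_n])\le\alpha.$$

(ii) *There are numbers $v_n\to\infty$ and statistics $T_n$ such that $v_n(T_n-\Phi)$ is tight under every $P\in\mathcal Q$.*

(iii) *Condition (D-0) holds.*

(iv) *For every sequence $\eta_n\to0$ there are numbers $v_n\to\infty$ and $a_n\in\mathcal A$ such that $v_n(a_n(\widehat X^n)-\Phi)\to0$ in probability, under every $P\in\mathcal Q$ and for every reconstruction of accuracy $\eta_n$.*

We then say that $\Phi$ is *estimable with a rate*. No uniformity in $P$ is required in (i) or (ii). So when (D-0) fails, even pointwise asymptotic coverage cannot be had at all levels with shrinking intervals. The rate in (iv) may be slower than the one in (ii).

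### 3.4. Functionals of the jump sizes.

Let $\mathbb J=\mathbb R^2\setminus\{0\}$. Let $\mathbb M$ be the set of point measures on $\mathbb J$ that are finite outside each neighborhood of 0. We give it the metrizable topology of convergence of $\xi(f)$ for all bounded continuous $f$ vanishing near 0. The *jump configuration*

$$\xi(\omega)=\sum_{0<s\le1}\delta_{(\Delta X_s,\Delta c_s)}\,1_{\{(\Delta X_s,\Delta c_s)\ne0\}} \tag{3.2}$$

is a continuous map from $\mathbb D$ to $\mathbb M$.

Let $\mathbb M_*$ be the set of $\xi$ with $\int|z|^p\,\xi(dz)<\infty$ for some $p<2$. Let $\mathcal P_*$ be the set of $P\in\mathcal P$ under which $\xi\in\mathbb M_*$ almost surely. Thus on $\mathcal P_*$ the volatility jumps also have activity below 2.

A function is *of the first Baire class* if it is a pointwise limit of continuous functions. It is *piecewise continuous* if its domain is a countable union of relatively closed sets, to each of which its restriction is continuous.

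**Theorem 3.5.** *Let $\Phi=\psi(\xi)$ for a Borel function $\psi$ on $\mathbb M_*$, and let $P$ range over $\mathcal P_*$.*

(a) *Each of* (i) *and* (iii) *in Theorem 3.1 holds if and only if $\psi$ is of the first Baire class.*

(b) *Each of* (i), (ii) *and* (iv) *in Theorem 3.4 holds if and only if $\psi$ is piecewise continuous.*

For sums of the type studied in [14], the conditions can be read off the summand.

**Theorem 3.6.** *Let $F$ be Borel on $\mathbb J$ with $|F(z)|\le K|z|^2$, put $F(0)=0$, and let*

$$U(F)=\sum_{s\le1}F(\Delta X_s,\Delta c_s).$$

*On $\mathcal P_*$:*

(a) *$U(F)$ is estimable if and only if $F$ is of the first Baire class on $\mathbb J$;*

(b) *$U(F)$ is estimable with a rate if and only if $F$ is piecewise continuous on $\mathbb J$ and is continuous on $\{0<|z|<\varepsilon\}$ for some $\varepsilon>0$.*

The discontinuous leverage $\sum\Delta X_s\Delta c_s$ satisfies the condition in (b). By contrast, consider

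$$\sum_{s\le1}(\Delta X_s)^2\,1_{\{\Delta c_s\ne0\}}\qquad\text{and}\qquad\sum_{s\le1}(\Delta c_s)^2\,1_{\{\Delta X_s\ne0\}}. \tag{3.3}$$

These measure how much of the jump variation of each process occurs at common jumps. They are lower semicontinuous maps from $\mathbb D$ to $[0,\infty]$, so they are estimable on all of $\mathcal P$ by Remark 3.3. Their summands have discontinuities arbitrarily close to the origin. Hence neither can be estimated at any rate, even on $\mathcal P_*$, and neither has shrinking confidence intervals at all levels.

## 4. Existence of tests.

### 4.1. Preliminaries.

The hypotheses are disjoint Borel sets $\Omega_0,\Omega_1\subset\mathbb D$. We identify them with the corresponding events for $(X,c)$. A test is a sequence of critical regions $C_n$ whose indicators are statistics. As in [14], its asymptotic size and power are

$$\alpha=\sup_{H\subset\Omega_0}\ \limsup_n\mathbb P(C_n\mid H),\qquad\beta=\inf_{H\subset\Omega_1}\ \liminf_n\mathbb P(C_n\mid H). \tag{4.1}$$

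The supremum and infimum run over all processes in the class under study and all events $H$ of positive probability. Tossing a coin gives $\beta=\alpha$. The pair of hypotheses is *decidable* if some test has $\alpha=0$ and $\beta=1$.

### 4.2. General hypotheses.

**Theorem 4.1.** *Let $\mathcal Q$ be a model and suppose that $\Omega_0\cup\Omega_1$ is open, for example equal to $\mathbb D$. The following are equivalent.*

(i) *For every $\varepsilon>0$ there is a test with $\alpha\le\varepsilon$ and $\beta\ge1-\varepsilon$.*

(ii) *The pair is decidable.*

(iii) *The functional $1_{\Omega_1}$ satisfies (D-0).*

(iv) *For every sequence $\eta_n\to0$ there are $a_n\in\mathcal A$ such that the regions $\{a_n(\widehat X^n)>1/2\}$ have $\alpha=0$ and $\beta=1$, for every reconstruction of accuracy $\eta_n$.*

The implication from (i) to (ii) is not a diagonal argument, since the limits in (4.1) are not uniform over the model.

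### 4.3. Hypotheses on the jump sizes.

For these hypotheses there is no intermediate case.

**Theorem 4.2.** *Let $\Omega_i=\{\xi\in M_i\}$, where $M_0,M_1$ are disjoint Borel subsets of $\mathbb M$, and let $P$ range over $\mathcal P$.*

(a) *If $M_0$ and $M_1$ lie in disjoint $F_\sigma$ subsets of $\mathbb M$, the pair is decidable, and* (iv) *of Theorem 4.1 holds.*

(b) *If they do not, and $M_0\cup M_1\subset\mathbb M_*$, every test has $\beta\le\alpha$.*

The leading example is, for a Borel set $B\subset\mathbb J$,

$$\Omega^B=\{\text{there is an } s\in(0,1]\text{ with }(\Delta X_s,\Delta c_s)\in B\}.$$

**Theorem 4.3.** *On $\mathcal P$, the pair formed by $\Omega^B$ and its complement is decidable if and only if:*

(1) *$B$ is both an $F_\sigma$ and a $G_\delta$ set; and*

(2) *$B\cap\{|z|<\varepsilon\}$ is open for some $\varepsilon>0$.*

*Otherwise every test has $\beta\le\alpha$, whichever hypothesis is the null. This negative statement remains true within the class defined by (H-$r$) and (K-$v$) in [14], for any fixed $r\in(0,2)$ and $v\in(0,1]$.*

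Table 1 lists some cases, with $z=(x,y)$.

*Table 1. Some hypotheses about common jumps.*

| Hypothesis | It, or its negation, is $\Omega^B$ with | Decidable |
|---|---|---|
| Some price jump is a volatility jump | $B=\{xy\ne0\}$ | yes |
| Some price jump moves volatility by more than $a$ | $B=\{x\ne0,\ \lvert y\rvert>a\}$ | yes |
| Every price jump is a volatility jump | $B=\{x\ne0,\ y=0\}$ | no |
| The same, for price jumps larger than $a>0$ | $B=\{\lvert x\rvert>a,\ y=0\}$ | yes |
| Every volatility jump is a price jump | $B=\{x=0,\ y\ne0\}$ | no |
| Every downward price jump raises volatility | $B=\{x<0,\ y\le0\}$ | no |
| The same, for price jumps below $-a<0$ | $B=\{x<-a,\ y\le0\}$ | yes |
| No downward price jump lowers volatility | $B=\{x<0,\ y<0\}$ | yes |

### 4.4. The role of the assumptions.

Let $\Omega^{(j)}$ be the set where $X$ and $c$ have a common jump. Let $\Omega^{(d)}$ be the set where $X$ jumps but has no common jump with $c$. Their union is open, and the pair is decidable on $\mathcal P$ by Theorem 4.3. Neither of the two restrictions made in [14] can be dropped.

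**Theorem 4.4.** *Every test between $\Omega^{(j)}$ and $\Omega^{(d)}$, with either as the null, has $\beta\le\alpha$ over each of the following classes:*

(a) *the processes satisfying (H-2) whose volatility is constant apart from at most one jump;*

(b) *the processes with at most one price jump whose volatility is nondecreasing, càdlàg and takes values in $[1,2]$.*

Part (a) uses small jumps that imitate a Brownian motion, as in the lower bound of [12].

### 4.5. Practical aspects.

Our procedures come from the Hahn–Banach theorem. They are not explicit, so we report no simulations, and they do not replace the statistics of [5, 14] where those apply. The theorems tell us beforehand whether a valid procedure can exist. They also show how a question should be posed. If infinite activity is allowed, a test that all price jumps move the volatility needs a lower bound on the size of the jumps concerned. The same goes for confidence intervals for the sums (3.3). With such a bound, both exist by Theorems 4.3 and 3.6.

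## 5. Conclusion.

For jump activity below 2 and a nondegenerate volatility with some Hölder regularity in conditional mean square, the existence of consistent estimators, shrinking confidence intervals and consistent tests is determined by the two defects (3.1). The answer is the same for noisy and irregular records from which the price path can be reconstructed at a known rate. The existence of a common jump of price and volatility is decidable, whereas several closely related and equally identifiable properties are not. The best rate, when there is one, is a separate question that we do not address.

## 6. Proofs.

Below, $K$ is a constant that may change from line to line and may depend on $m$.

### 6.1. Preliminaries.

We first check the local form of (D-$k$). It follows from (D-$k$) by Baire's theorem.

Conversely, assume the local form and fix a block $\mathcal B\subset\mathcal Q$ and $\varepsilon>0$. Call a subset of $\mathcal B$ small if it is covered by countably many blocks, contained in $\mathcal B$, with $d_k\le\varepsilon$. The union $V$ of all small relatively open sets is small, since the topology has a countable base. Suppose the block $\mathcal B\setminus V$ is nonempty. Then some relatively open $O\subset\mathcal B$ meets it in a nonempty small set. So $O$ is small and $O\subset V$, a contradiction. Hence $\mathcal B$ is small.

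The next lemma is close to the compactness criterion of [19]. We give a direct proof because we need the joint law with $c$.

**Lemma 6.1.** *The set $\mathcal P_m$ is weakly compact and stable under mixtures. Under each $P\in\mathcal P_m$, the path $\omega$ has no fixed time of discontinuity and is almost surely a Borel function of $X\in\mathbb L$.*

**Proof.** *Step 1.* Extend the paths by constancy after time 1. For a stopping time $\tau$ with finitely many values and $0<h\le1$, Assumption (S-$m$) gives

$$\mathbb E|X_{\tau+h}-X_\tau|^2\le Kh,\qquad\mathbb E|c_{\tau+h}-c_\tau|^2\le mh^{1/m},\qquad\mathbb E\sup_t|X_t|^2\le K. \tag{6.1}$$

By Aldous' criterion [3], the laws are tight on $D(\mathbb R_+,\mathbb R^2)$. For deterministic $\tau$, the bounds (6.1) pass to any limit law by Fatou's lemma and right continuity. So limit laws have no fixed time of discontinuity, and $\mathcal P_m$ is relatively compact on $\mathbb D$.

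*Step 2.* Let $s<t$ and $u>0$. Let $g\ge0$ be a bounded continuous function of finitely many values of $\omega$ at times in $[0,s]$. Put

$$Y_t=e^{iuX_t}+\frac{u^2}2\int_0^te^{iuX_w}c_w\,dw.$$

Every $P\in\mathcal P_m$ satisfies

$$\begin{aligned}
|\mathbb E\,g(X_t-X_s)|&\le m(t-s)\,\mathbb Eg,\\
\mathbb E\,g\sum_{s<w\le t}|\Delta X_w|^r&\le m(t-s)\,\mathbb Eg,\\
\mathbb E\,g(c_t-c_s)^2&\le m(t-s)^{1/m}\,\mathbb Eg,\\
|\mathbb E\,g(Y_t-Y_s)|&\le m(u+2u^r)(t-s)\,\mathbb Eg.
\end{aligned}\tag{6.2}$$

The last line follows from Itô's formula and $|e^{ix}-1-ix|\le2|x|^r$.

These inequalities are preserved by mixtures. They are also preserved by weak limits: use uniform integrability for the first, lower semicontinuity for the second, and boundedness for the last two. The closed conditions $X_0=0$, $1/m\le c\le m$ and $|\Delta X|\le m$ are preserved as well.

*Step 3.* Let $P$ be such a mixture or limit, and use the usual augmentation of the canonical filtration. By density and right continuity in $s$, (6.2) holds for all bounded $g\ge0$ that are measurable at time $s$.

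By the first line, $X_t+mt$ is a submartingale and $X_t-mt$ is a supermartingale. So $X$ is a special semimartingale with drift $\int b_t\,dt$, where $|b_t|\le m$. By the second line, the compensator of $\sum|\Delta X|^r$ is $m$-Lipschitz. So the jump compensator has the form $\nu_t(dx)\,dt$, with $\int|x|^r\nu_t(dx)\le m$. The third line is part (b) of (S-$m$).

It remains to show that $G_t=\langle X^c\rangle_t-\int_0^tc_w\,dw$ vanishes. By Itô's formula, the predictable part of finite variation of $Y$ is the sum of $-\frac{u^2}2\int e^{iuX_{w-}}dG_w$ and an $m(u+2u^r)$-Lipschitz process. By the fourth line of (6.2), applied to real and imaginary parts, this sum is $2m(u+2u^r)$-Lipschitz. Hence the total variation of $G$ is at most $6m(u+2u^r)/u^2$. Since $r<2$, letting $u\to\infty$ gives $G=0$. Then $\int c_{w-}^{-1/2}dX^c_w$ is a Brownian motion, and $P\in\mathcal P_m$.

*Step 4.* By right continuity, the class of $X$ in $\mathbb L$ determines $X_t$ measurably for $t<1$. Next, $c_t$ is the right derivative of $[X,X]_t-\sum_{s\le t}(\Delta X_s)^2$. Finally, there is almost surely no jump at time 1. This gives the last claim. ∎

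### 6.2. Estimates on the law of the observations.

We need to know that an arbitrary Borel statistic behaves like a continuous one. The method of freezing the coefficients over a short final interval is from [10]. Its use without Fourier transforms follows [7].

**Lemma 6.2.** *Let $T$ be an $\mathbb R^d$-valued Borel function of $(X_{t_1},\dots,X_{t_N})$, where $0<t_1<\dots<t_N\le1$. Let $\Pi_l\to\Pi$ weakly on $\mathbb D\times[0,1]$, with first marginals in $\mathcal P_m$. Then the law of $(T,y)$ under $\Pi_l$ converges weakly to its law under $\Pi$. In particular, $P\mapsto\mathbb E_PT$ is continuous on $\mathcal P_m$ when $T$ is bounded.*

**Proof.** Fix $s<t$ and $0<h\le t-s$. Let $\mu$ be a regular $\mathcal F_s$-conditional law of $X_t-X_s$. Let $\mu_h$ be that of

$$X_{t-h}-X_s+\sqrt{c_{t-h}}\,(W_t-W_{t-h}).$$

Denote the difference of the two variables by $Z_h$, and put $\delta=1/r-1/2\in(0,1/(2m)]$. The Burkholder–Davis–Gundy inequality gives $\mathbb E(|M_t-M_{t-h}|^r\mid\mathcal F_s)\le Kh$. Therefore

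$$\mathbb E(|Z_h|\mid\mathcal F_s)\le K\big(h+h^{1/2+1/(2m)}+h^{1/r}\big)\le Kh^{1/2+\delta}.$$

Let $\chi_j$ be the $\mathcal N(0,4^{-j})$ density and $\varphi_j=\chi_{j+1}-\chi_j$. Then

$$\|\varphi_j*(\mu-\mu_h)\|_1\le\|\varphi_j'\|_1\,\mathbb E(|Z_h|\mid\mathcal F_s)\le K2^jh^{1/2+\delta}.$$

The law $\mu_h$ is a mixture of normal laws with variances at least $h/m$. So the derivative of its density has $L^1$ norm at most $Kh^{-1/2}$. Since $\int\varphi_j=0$, we get $\|\varphi_j*\mu_h\|_1\le K2^{-j}h^{-1/2}$.

For $j$ large we may take $h=4^{-j/(1+\delta)}$, which gives $\|\varphi_j*\mu\|_1\le K2^{-j\delta/(1+\delta)}$. Summing over $j$, we see that $\mu$ has a density whose $L^1$ distance from $\mu*\chi_j$ is at most $\theta_j=K2^{-j\delta/(1+\delta)}$. Moreover $\mu*\chi_j\le2^j$. Thus, almost surely and for all Borel $f$ with values in $[0,1]$,

$$\mu(f)\le\Big(1\wedge2^j\int f(x)\,dx\Big)+\theta_j.$$

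Conditioning successively at $t_{N-1},\dots,t_1,0$, we obtain for all large $j$ and all Borel $A\subset\mathbb R^N$

$$\sup_{P\in\mathcal P_m}P\big((X_{t_1},\dots,X_{t_N})\in A\big)\le2^{jN}\,\mathrm{Leb}(A)+N\theta_j. \tag{6.3}$$

Let $\varepsilon>0$. By (6.3) and Lusin's theorem, there is a continuous function $T'$ of $(X_{t_1},\dots,X_{t_N})$ with $\sup_{\mathcal P_m}P(T\ne T')\le\varepsilon$. The claim holds for $T'$, since there are no fixed times of discontinuity. Letting $\varepsilon\to0$ proves it for $T$. ∎

### 6.3. One estimator for several blocks.

**Lemma 6.3.** *Let $\mathcal B_1,\dots,\mathcal B_N$ be blocks and $q\ge2$ an integer. There are $a,a'\in\mathcal A$ such that, for all $i\le N$ and all $P\in\mathcal B_i$,*

$$\mathbb E_P|a(X)-\Phi|\le d_1(\mathcal B_i)+\frac2q, \tag{6.4}$$

$$P\Big(|a'(X)-\Phi|>\frac2q\Big)\le3d_0(\mathcal B_i)+\frac3q. \tag{6.5}$$

The blocks may overlap, and the bounds do not deteriorate with $N$.

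**Proof.** *Step 1.* Let $\ell:[0,1]\to[0,1]$ be continuous. Put $\Phi_q=\lfloor q\Phi\rfloor/q$ and

$$e_i=\sup_{\Pi\in\Gamma(\mathcal B_i)}\int\ell(|y-\Phi_q(\omega)|)\,d\Pi.$$

Let $S$ be the set of Lipschitz maps $p=(p_0,\dots,p_q)$ from $\mathbb L$ to the simplex of probability vectors. We regard $p(X)$ as a distribution on $\{0,1/q,\dots,1\}$. On the compact space $\mathcal G=\bigcup_i\{i\}\times\Gamma(\mathcal B_i)$, define

$$H_p(i,\Pi)=\int\sum_{k=0}^qp_k(X)\,\ell(|y-k/q|)\,d\Pi-e_i.$$

The map $\omega\mapsto X$ is continuous from $\mathbb D$ to $\mathbb L$. So $\{H_p:p\in S\}$ is a convex subset of $C(\mathcal G)$. We claim that

$$\max_{\mathcal G}H_p<1/q\quad\text{for some }p\in S. \tag{6.6}$$

Suppose not. Separate this set from the open convex set $\{H:\max H<1/q\}$ by the Hahn–Banach theorem. The latter set is stable under subtraction of nonnegative functions, so the separating measure is positive. We obtain a probability $\pi$ on $\mathcal G$ with

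$$\int H_p\,d\pi\ge1/q\quad\text{for all }p\in S. \tag{6.7}$$

Let $\overline P$ be the $\pi$-mixture of the first marginals. By Lemma 6.1 it belongs to some $\mathcal P_m$. Hence the point mass at $\Phi_q(\omega)$ equals $p^*(X)$, $\overline P$-almost surely, for a Borel map $p^*$ from $\mathbb L$ to the simplex. By the definition of $e_i$, we have $\int H_{p^*}\,d\pi\le0$.

Bounded Lipschitz functions are dense in $L^1$ of any Borel probability on $\mathbb L$, and the Euclidean projection on the simplex is Lipschitz. So $p^*$ is a limit in $L^1(\overline P)$ of elements of $S$. This contradicts (6.7) and proves (6.6).

Taking $\Pi=P^\Phi$ in (6.6) gives

$$\mathbb E_P\sum_kp_k(X)\,\ell(|\Phi-k/q|)\le e_i+\frac1q,\qquad P\in\mathcal B_i. \tag{6.8}$$

*Step 2.* Take $\ell(x)=x$. Then $e_i\le d_1(\mathcal B_i)+1/q$. By (6.8), the mean $a=\sum_kp_k\,k/q$ satisfies (6.4).

*Step 3.* Take $\ell$ equal to 0 on $[0,1/q]$, equal to 1 on $[2/q,1]$, and linear in between. Then $e_i\le d_0(\mathcal B_i)$. Let $w$ be the mass that $p(X)$ puts at distance at least $2/q$ from $\Phi$. By (6.8), $\mathbb E_Pw\le d_0(\mathcal B_i)+1/q$.

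Let $a'(X)$ be the average of the quantile function of $p(X)$ over $[1/3,2/3]$. The $L^1$ distance between the quantile functions of two laws on our grid is at most the $\ell^1$ distance between their weights. So $a'\in\mathcal A$. If $w<1/3$, all the quantiles being averaged lie within $2/q$ of $\Phi$. Markov's inequality now gives (6.5). ∎

We pass from $X$ to $\widehat X^n$ as follows. Given any sequence $(a^q)$ in $\mathcal A$ and $\eta_n\to0$, choose $q_n\to\infty$ so slowly that $q_n\,\mathrm{Lip}(a^{q_n})\,\eta_n\to0$. Then, for every reconstruction of accuracy $\eta_n$,

$$q_n\big(a^{q_n}(\widehat X^n)-a^{q_n}(X)\big)\to0\quad\text{in probability.} \tag{6.9}$$

**Lemma 6.4.** *Let $f_q:\mathbb D\to[0,1]$ be continuous and let $\eta_n\to0$. There are $q_n\to\infty$ and $a_n\in\mathcal A$ such that $q_n(a_n(\widehat X^n)-f_{q_n})\to0$ in probability, under every $P\in\mathcal P$ and for every reconstruction of accuracy $\eta_n$.*

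**Proof.** The graph of $f_q$ is closed, so its defects vanish. By Lemma 6.3 there is $a^q\in\mathcal A$ with $\sup_{\mathcal P_q}\mathbb E_P|a^q(X)-f_q|\le q^{-2}$. Apply (6.9). ∎

### 6.4. Proof of Theorems 3.1 and 3.4.

**Proof of Theorem 3.1 and Remark 3.2.** Let $T$ be a statistic with values in $[0,1]$ and let $\Pi\in\Gamma(\mathcal B)$. Both $\int|T-y|\,d\Pi$ and $\int|T-\Phi|\,d\Pi$ are at most $\sup_{\mathcal B}\mathbb E_P|T-\Phi|$. For the first this follows from Lemma 6.2. For the second it holds because the first marginal of $\Pi$ is in $\mathcal B$. Hence

$$d_1(\mathcal B)\le2\sup_{P\in\mathcal B}\mathbb E_P|T-\Phi|. \tag{6.10}$$

This is the lower bound in Remark 3.2. The upper bound follows from (6.4), since the step interpolation satisfies $\mathbb E\rho(\widehat X^n,X)\le K\sqrt{\Delta_n}$ uniformly on $\mathcal P_m$.

(i)$\Rightarrow$(ii). We may assume $0\le T_n\le1$. For a block $\mathcal B\subset\mathcal Q$, put

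$$\mathcal B_k=\{P\in\mathcal B:\ \mathbb E_P|T_n-T_k|\le\varepsilon\text{ for all }n\ge k\}.$$

These sets are closed by Lemma 6.2, and they cover $\mathcal B$. Letting $n\to\infty$ gives $\mathbb E_P|T_k-\Phi|\le\varepsilon$ on $\mathcal B_k$. So $d_1(\mathcal B_k)\le2\varepsilon$ by (6.10).

(ii)$\Rightarrow$(iii). List as $\mathcal B_1,\mathcal B_2,\dots$ all the blocks given by (D-1) for $\varepsilon=1,\frac12,\frac13,\dots$. Let $a^q$ satisfy (6.4) for $\mathcal B_1,\dots,\mathcal B_q$. If $P\in\mathcal B_i$, then

$$\limsup_q\mathbb E_P|a^q(X)-\Phi|\le d_1(\mathcal B_i).$$

Every $P\in\mathcal Q$ belongs to listed blocks with arbitrarily small defect. So $a^q(X)\to\Phi$ in $L^1(P)$, and (6.9) gives (iii).

(iii)$\Rightarrow$(i). Use the step interpolation. ∎

**Proof of Remark 3.3.** On a nonempty block $\mathcal B$, the assumption makes $g(P)=\mathbb E_P\Phi$ lower semicontinuous. So there is a nonempty relatively open $O$ with $g>\sup_{\mathcal B}g-\varepsilon$ on $\overline O$. If $\Pi\in\Gamma(\overline O)$ has first marginal $P$, then

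$$\int|y-\Phi|\,d\Pi=\int y\,d\Pi-g(P)\le\sup_{\mathcal B}g-g(P)\le\varepsilon.$$

This is the local form of (D-1). A lower semicontinuous function on $\mathbb D$ satisfies the assumption because its epigraph is closed. ∎

**Proof of Theorem 3.4.** For (iv)$\Rightarrow$(ii), use the step interpolation. For (ii)$\Rightarrow$(i), take the endpoints $T_n\pm v_n^{-1/2}$.

(i)$\Rightarrow$(iii). Fix $\alpha$ and write $I_n=[L_n,R_n]$. For a block $\mathcal B\subset\mathcal Q$, put

$$\mathcal B_k=\{P\in\mathcal B:\ P(I_n\cap I_{n'}=\varnothing)\le3\alpha\text{ for all }n,n'\ge k\}.$$

These sets are closed by Lemma 6.2. They cover $\mathcal B$, because two disjoint intervals cannot both contain $\Phi$. For $\eta>0$,

$$\{\mathrm{dist}(\Phi,I_n)>\eta\}\subset\{I_n\cap I_{n'}=\varnothing\}\cup\{\Phi\notin I_{n'}\}\cup\{R_{n'}-L_{n'}>\eta\}. \tag{6.11}$$

Let $n'\to\infty$ and then $\eta\to0$. We get $P(\Phi\notin I_n)\le4\alpha$ for all $P\in\mathcal B_k$ and $n\ge k$.

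Now let $\Pi\in\Gamma(\mathcal B_k)$ and $n\ge k$. The condition $y\notin I_n$ is open in $(L_n,R_n,y)$, so Lemma 6.2 gives $\Pi(y\notin I_n)\le4\alpha$. Also $\Pi(\Phi\notin I_n)\le4\alpha$. Therefore

$$\Pi(|y-\Phi|>R_n-L_n)\le8\alpha.$$

Letting $n\to\infty$ yields $d_0(\mathcal B_k)\le8\alpha$. Since $\alpha$ is arbitrary, (D-0) holds.

(iii)$\Rightarrow$(iv). List the blocks given by (D-0) as in the previous proof, and let $a^q$ satisfy (6.5) for the first $q$ of them. Then $P(|a^q(X)-\Phi|>2/q)\to0$ for every $P\in\mathcal Q$. By (6.9), statement (iv) holds with $v_n=\sqrt{q_n}$. ∎

### 6.5. Processes with prescribed jumps.

For an integer $q\ge2$, put $\gamma_j=q\,j^{-1/2-1/q}$ and

$$\Theta_q=\{\mathbf z=(z_j)_{j\ge1}:\ z_j\in\mathbb R^2,\ |z_j|\le\gamma_j\}.$$

This set is compact in the product topology. The map $\mathbf z\mapsto\xi_{\mathbf z}=\sum_j\delta_{z_j}1_{\{z_j\ne0\}}$ is continuous on it, so its image $\mathbb M_q$ is compact. Ordering the atoms by decreasing norm shows that $\mathbb M_q\uparrow\mathbb M_*$.

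**Lemma 6.5.** *Fix $q$. For each $\mathbf z\in\Theta_q$ there are a pair $(X^{\mathbf z},c^{\mathbf z})$ and an event $H_{\mathbf z}$ with the following properties.*

(a) *The law of the pair is in $\mathcal P_*$, and the pair satisfies (H-$r$) and (K-$v$) of [14] for some $r<2$ and $v>0$. If $\sup_j2^j|z_j|<\infty$, it satisfies them for all $r>0$ and $v\in(0,1]$.*

(b) *We have $\mathbb P(H_{\mathbf z})\ge1/4$, and the jump configuration equals $\xi_{\mathbf z}$ almost surely on $H_{\mathbf z}$.*

(c) *Let $Q_{\mathbf z}$ be the law of the pair given $H_{\mathbf z}$. The law of any finite family of variables $X_t$ under $Q_{\mathbf z}$ is continuous in $\mathbf z$ for the total variation distance.*

**Proof.** Let $\tau_j$ be the first jump times of independent Poisson processes with rates $\lambda_j=2\log(j+1)$. Then

$$\mathbb P(\tau_j<1\text{ for all }j)=\prod_{j\ge1}\big(1-(j+1)^{-2}\big)=\tfrac12.$$

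Define the square integrable martingale

$$J^{\mathbf z}_t=(J^{\mathbf z,1}_t,J^{\mathbf z,2}_t)=\sum_jz_j\big(1_{\{\tau_j\le t\}}-\lambda_j(t\wedge\tau_j)\big).$$

The martingales in parentheses are orthogonal and have variance at most 1.

Put $A=2(\sum_j\gamma_j^2)^{1/2}$. Take a Brownian motion $W$ and a variable $V$ uniform on $[A,A+1]$, independent of each other and of the Poisson processes. Let $\Lambda\ge1/2$ be smooth and bounded, with bounded derivative, and with $\Lambda(y)=A+2+y$ for $|y|\le A+1$. Set

$$c^{\mathbf z}=\Lambda(J^{\mathbf z,2}),\qquad X^{\mathbf z}=\int_0^\cdot\sqrt{c^{\mathbf z}_s}\,dW_s+J^{\mathbf z,1},$$

$$H_{\mathbf z}=\{\tau_j<1\text{ for all }j\}\cap\Big\{\sup_{t\le1}|J^{\mathbf z,2}_t|<V\Big\}.$$

We have $\sum_j\lambda_j|z_j|^r<\infty$ for $r<2$ close to 2, and for all $r>0$ when $\sup_j2^j|z_j|<\infty$. This gives (a).

By Doob's inequality, $\mathbb P(\sup_t|J_t^{\mathbf z,2}|\ge A)\le1/4$. On $H_{\mathbf z}$, the pair jumps by $z_j$ at $\tau_j$ and nowhere else, and the $\tau_j$ are distinct. This gives (b).

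Let $\mathbf z^l\to\mathbf z$ in $\Theta_q$. Then

$$\mathbb E\sup_t|J^{\mathbf z^l}_t-J^{\mathbf z}_t|^2\le4\sum_j|z^l_j-z_j|^2\to0.$$

Since $V$ has a density, $1_{H_{\mathbf z^l}}\to1_{H_{\mathbf z}}$ in probability. Given $V$ and the Poisson processes, the increments of $X^{\mathbf z^l}$ along a fixed finite grid are independent and Gaussian. Their means and variances converge in probability, and the variances are bounded below. Scheffé's lemma gives (c). ∎

We use the following subfamily twice. Let $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$. Suppose we are given points $z_{j,k}\in\mathbb J$, for $j\ge1$ and $k\in\overline{\mathbb N}$, with

$$|z_{j,k}|\le2^{-j},\qquad z_{j,k}\to z_{j,\infty}\quad\text{as }k\to\infty. \tag{6.12}$$

Then $\kappa\mapsto\mathbf z(\kappa)=(z_{j,\kappa_j})_{j\ge1}$ is continuous from the compact space $\overline{\mathbb N}^{\mathbb N}$ into $\Theta_2$.

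### 6.6. Proof of Theorems 3.5 and 3.6.

**Proof of Theorem 3.5.** We may assume that $\psi$ takes values in $[0,1]$.

(a) Suppose that continuous functions $g_q$ on $\mathbb M_*$, with values in $[0,1]$, converge pointwise to $\psi$. By Tietze's theorem, extend the restriction of $g_q$ to $\mathbb M_q$ to a continuous function $\tilde g_q:\mathbb M\to[0,1]$. Then $\tilde g_q\to\psi$ on $\mathbb M_*$. Lemma 6.4 with $f_q=\tilde g_q\circ\xi$ gives (iii) of Theorem 3.1, and hence (i).

Conversely, let $T_n\in[0,1]$ be consistent. By Lemma 6.5, the functions $\mathbf z\mapsto\mathbb E_{Q_{\mathbf z}}T_n$ are continuous on $\Theta_q$ and converge to $\psi(\xi_{\mathbf z})$. So for every open $O$, the set $\{\mathbf z\in\Theta_q:\psi(\xi_{\mathbf z})\in O\}$ is $\sigma$-compact. Taking images and the union over $q$, we see that $\psi^{-1}(O)$ is $\sigma$-compact.

A real function on a metrizable space is of the first Baire class when the preimage of every open set is $F_\sigma$. This is the Lebesgue–Hausdorff theorem [15, Theorem 24.10], and it concludes the proof of (a).

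(b) If $\psi$ is piecewise continuous, there are compact sets $S_q\uparrow\mathbb M_*$ on each of which it is continuous. Extend $\psi|_{S_q}$ to a continuous $\tilde g_q:\mathbb M\to[0,1]$. For each $\xi\in\mathbb M_*$ we have $\tilde g_q(\xi)=\psi(\xi)$ for all large $q$. Lemma 6.4 then gives (iv) of Theorem 3.4 with $v_n=q_n$. Statements (ii) and (i) follow as before.

Conversely, assume (i), and take the intervals $I_n$ for $\alpha=1/40$. By Lemma 6.5(b),

$$\limsup_nQ_{\mathbf z}\big(\psi(\xi_{\mathbf z})\notin I_n\big)\le\tfrac1{10}.$$

Hence the sets

$$\Theta_{q,k}=\{\mathbf z\in\Theta_q:\ Q_{\mathbf z}(I_n\cap I_{n'}=\varnothing)\le\tfrac14\text{ for all }n,n'\ge k\}$$

cover $\Theta_q$. They are compact by Lemma 6.5(c). By (6.11), $Q_{\mathbf z}(\psi(\xi_{\mathbf z})\notin I_n)\le7/20$ for $\mathbf z\in\Theta_{q,k}$ and $n\ge k$.

Let $\mathbf z^l\to\mathbf z$ in $\Theta_{q,k}$, with $\psi(\xi_{\mathbf z^l})\to y$. By Lemma 6.5(c) we also have $Q_{\mathbf z}(y\notin I_n)\le7/20$. So for every $n\ge k$, the interval $I_n$ contains both $y$ and $\psi(\xi_{\mathbf z})$ with $Q_{\mathbf z}$-probability at least $3/10$. Its length tends to 0, so $y=\psi(\xi_{\mathbf z})$.

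Thus $\mathbf z\mapsto\psi(\xi_{\mathbf z})$ is continuous on $\Theta_{q,k}$. By compactness, $\psi$ is continuous on the image of $\Theta_{q,k}$. These images are compact and cover $\mathbb M_*$. ∎

**Proof of Theorem 3.6.** We apply Theorem 3.5 to $\psi(\xi)=\xi(F)$. The map $z\mapsto\delta_z$ is continuous from $\mathbb J$ to $\mathbb M_*$. So $F$ is of the first Baire class, or piecewise continuous, whenever $\psi$ is.

(a) Let $F$ be of the first Baire class. Then it is the pointwise limit of continuous functions $F_k$ with compact support in $\mathbb J$ and $|F_k(z)|\le K|z|^2$. The maps $\xi\mapsto\xi(F_k)$ are continuous, and they converge to $\psi$ on $\mathbb M_*$ by dominated convergence.

(b) Suppose $F$ satisfies the two conditions. There are closed subsets $G_k\uparrow\mathbb J$, all containing $\{0<|z|\le\varepsilon/2\}$, on each of which $F$ is continuous. Extend $F|_{G_k}$ to a continuous $F_k$ on $\mathbb J$ with $|F_k(z)|\le K|z|^2$.

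Since $\sum_j\gamma_j^2<\infty$, the map $\xi\mapsto\xi(F_k)$ is continuous on $\mathbb M_q$. It equals $\psi$ on the closed set $\{\xi\in\mathbb M_q:\xi(\mathbb J\setminus G_k)=0\}$. These sets cover $\mathbb M_*$, because each $\xi$ has only finitely many atoms of norm above $\varepsilon/2$. So $\psi$ is piecewise continuous.

Suppose instead that $F$ has points of discontinuity arbitrarily near 0. Choose points as in (6.12) with $F(z_{j,k})\not\to F(z_{j,\infty})$ for every $j$. If $\psi$ were piecewise continuous, Baire's theorem would make

$$\kappa\mapsto\sum_jF(z_{j,\kappa_j})$$

continuous on a nonempty open subset of $\overline{\mathbb N}^{\mathbb N}$. Such a set contains a cylinder in which some coordinate $\kappa_j$ is unrestricted. The function is discontinuous in that coordinate, a contradiction. ∎

### 6.7. Proof of the results of Section 4.

**Proof of Theorem 4.1.** Clearly (iv)$\Rightarrow$(ii)$\Rightarrow$(i). The implication (iii)$\Rightarrow$(iv) follows from Theorem 3.4.

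Assume (i). The indicator of the open set $D=\Omega_0\cup\Omega_1$ is a pointwise limit of continuous functions. By Lemma 6.4, there are observable events $D_n$ with $P(D_n\triangle D)\to0$ for all $P\in\mathcal P$. If $C_n$ has $\alpha\le\varepsilon$ and $\beta\ge1-\varepsilon$, then

$$\limsup_nP(1_{C_n\cap D_n}\ne1_{\Omega_1})\le\varepsilon.$$

So $L_n=R_n=1_{C_n\cap D_n}$ satisfies (i) of Theorem 3.4, and (iii) follows. ∎

The negative results all use one observation. Let $u_n$ be continuous functions on a compact metric space. Suppose that $\limsup u_n\le\alpha$ on a set $N_0$ and $\liminf u_n\ge\beta$ on a set $N_1$, where $\alpha<\beta$. Put $t=(\alpha+\beta)/2$. The two sets

$$\bigcup_k\bigcap_{n\ge k}\{u_n\le t\}\qquad\text{and}\qquad\bigcup_k\bigcap_{n\ge k}\{u_n\ge t\} \tag{6.13}$$

are $\sigma$-compact. The first contains $N_0$ and misses $N_1$. The second contains $N_1$ and misses $N_0$.

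If $N_0$ and $N_1$ are complementary, both are therefore $\sigma$-compact. By Baire's theorem, one of them then has nonempty interior, so they cannot both be dense.

**Proof of Theorem 4.2.** (a) Write the two $F_\sigma$ sets as increasing unions of closed sets $S_{0,q}$ and $S_{1,q}$. Take continuous $g_q:\mathbb M\to[0,1]$ equal to $i$ on $S_{i,q}$ for $i=0,1$. Apply Lemma 6.4 to $f_q=g_q\circ\xi$.

(b) Suppose a test has $\beta>\alpha$. On each $\Theta_q$, apply (6.13) with $u_n(\mathbf z)=Q_{\mathbf z}(C_n)$ and $N_i=\{\mathbf z:\xi_{\mathbf z}\in M_i\}$. This is allowed by Lemma 6.5. Taking images and unions over $q$, we obtain increasing sequences of compact sets $S_{0,k}$ and $S_{1,k}$ such that $\bigcup_kS_{i,k}$ contains $M_i$ and misses $M_{1-i}$. Then

$$\bigcup_k(S_{0,k}\setminus S_{1,k})\qquad\text{and}\qquad\bigcup_k(S_{1,k}\setminus S_{0,k})$$

are disjoint $F_\sigma$ sets containing $M_0$ and $M_1$ respectively. This contradicts the hypothesis. ∎

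**Proof of Theorem 4.3.** Assume (1) and (2). The set $B$ is a countable union of compact sets $B_k\subset\mathbb J$, and each $\{\xi:\xi(B_k)\ge1\}$ is closed. So $\{\xi(B)\ge1\}$ is $F_\sigma$.

Next, $\mathbb J\setminus B$ is an increasing union of closed subsets $G_k$ of $\mathbb J$. By (2), we may arrange that $G_1$ contains $\{z\in\mathbb J\setminus B:|z|\le\varepsilon/2\}$. Each $\xi$ has only finitely many atoms of larger norm, so

$$\{\xi(B)=0\}=\bigcup_k\{\xi(\mathbb J\setminus G_k)=0\}.$$

This set is $F_\sigma$ too, and Theorem 4.2(a) applies.

Conversely, suppose a test has $\beta>\alpha$. Apply (6.13) to $u_n(z)=Q_{(z,0,0,\dots)}(C_n)$ on each annulus $\{1/q\le|z|\le q\}$. It follows that $B$ and its complement are $\sigma$-compact, which is (1).

If (2) fails, we can choose points as in (6.12) with $z_{j,\infty}\in B$ and $z_{j,k}\notin B$ for all finite $k$. Then $\xi_{\mathbf z(\kappa)}(B)\ge1$ if and only if some $\kappa_j$ is infinite. This set of $\kappa$ and its complement are both dense in $\overline{\mathbb N}^{\mathbb N}$. That contradicts the observation after (6.13), applied to $u_n(\kappa)=Q_{\mathbf z(\kappa)}(C_n)$.

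All sequences $\mathbf z$ used here satisfy $\sup_j2^j|z_j|<\infty$. The last assertion of the theorem therefore follows from Lemma 6.5(a). ∎

**Proof of Theorem 4.4.** Let $\tau$ be a standard exponential time, independent of a Brownian motion $W$, and let $H=\{\tau<1\}$. In each case we construct processes indexed by $h=(h_j)\in[0,1]^{\mathbb N}$.

(a) Let $Y^j$ be independent Lévy processes, independent of $(W,\tau)$. If $h_j=0$, let $Y^j$ be a Brownian motion. If $h_j>0$, let it be a compensated Poisson process with jump size $h_j$ and rate $h_j^{-2}$. Set

$$X^h_t=W_t+1_{\{t\ge\tau\}}+\sum_j2^{-j}(Y^j_t-Y^j_{t\wedge\tau}).$$

This process satisfies (H-2), and its volatility is

$$c^h_t=1+1_{\{t\ge\tau\}}\sum_{j:\,h_j=0}4^{-j}.$$

The characteristic exponent of $2^{-j}Y^j$ at $u$ is continuous in $h_j\in[0,1]$ and bounded by $4^{-j}u^2/2$. So, given $\tau$, the finite-dimensional laws of the series are weakly continuous in $h$. After adding $W$, they are continuous in total variation.

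(b) For $a>0$ let $g_a(s)=1\wedge(s^+/a)$, and let $g_0(s)=1_{\{s\ge0\}}$. Set

$$c^h_t=1+\sum_j2^{-j}g_{h_j}(t-\tau),\qquad X^h_t=\int_0^t\sqrt{c^h_s}\,dW_s+1_{\{t\ge\tau\}}.$$

Given $\tau$, the increments of $X^h$ are independent and Gaussian, with positive variances that are continuous in $h$.

In both cases $u_n(h)=\mathbb P(C_n\mid H)$, computed for $X^h$, is continuous in $h$. Moreover $H\subset\Omega^{(j)}$ if some $h_j$ vanishes, and $H\subset\Omega^{(d)}$ otherwise. These two sets of parameters are complementary and both dense in $[0,1]^{\mathbb N}$. By the observation after (6.13), $\beta>\alpha$ is impossible. ∎

## References

[1] Aït-Sahalia, Y., Fan, J., Laeven, R. J. A., Wang, C. D. and Yang, X. (2017). Estimation of the continuous and discontinuous leverage effects. *J. Amer. Statist. Assoc.* **112** 1744–1758.

[2] Aït-Sahalia, Y. and Jacod, J. (2014). *High-Frequency Financial Econometrics*. Princeton Univ. Press.

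[3] Aldous, D. (1978). Stopping times and tightness. *Ann. Probab.* **6** 335–340.

[4] Bandi, F. M. and Renò, R. (2016). Price and volatility co-jumps. *J. Financial Economics* **119** 107–146.

[5] Bibinger, M. and Winkelmann, L. (2018). Common price and volatility jumps in noisy high-frequency data. *Electron. J. Stat.* **12** 2018–2073.

[6] Boeken, P., Skapinakis, E., Genin, K. and Mooij, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

[7] Debussche, A. and Romito, M. (2014). Existence of densities for the 3D Navier–Stokes equations driven by Gaussian noise. *Probab. Theory Related Fields* **158** 575–596.

[8] Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* **22** 106–117.

[9] Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16** 1390–1420.

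[10] Fournier, N. and Printems, J. (2010). Absolute continuity for some one-dimensional processes. *Bernoulli* **16** 343–360.

[11] Jacod, J., Klüppelberg, C. and Müller, G. (2012). Functional relationships between price and volatility jumps and their consequences for discretely observed data. *J. Appl. Probab.* **49** 901–914.

[12] Jacod, J. and Reiss, M. (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *Ann. Statist.* **42** 1131–1144.

[13] Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

[14] Jacod, J. and Todorov, V. (2010). Do price and volatility jump together? *Ann. Appl. Probab.* **20** 1425–1469.

[15] Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

[16] Kraft, C. (1955). Some conditions for consistency and uniform consistency of statistical procedures. *Univ. California Publ. Statist.* **2** 125–141.

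[17] Larsson, M., Ramdas, A. and Ruf, J. (2026). A complete characterization of testable hypotheses. arXiv:2601.05217.

[18] Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* **31** 140–150.

[19] Liu, C. and Neufeld, A. (2019). Compactness criterion for semimartingale laws and semimartingale optimal transport. *Trans. Amer. Math. Soc.* **372** 187–231.

[20] Liu, Y. (2026). Volatility of volatility and leverage under infinite-variation jumps: A square-root law. arXiv:2612.00542.

[21] Odell, E. and Rosenthal, H. P. (1975). A double-dual characterization of separable Banach spaces containing $\ell^1$. *Israel J. Math.* **20** 375–384.
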